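# Unconditional Lower Bounds for Matroid Median and Knapsack Median

Claude

*Autonomous unpublished manuscript*

## Abstract

In the matroid median problem, one opens an independent set of centers in an $n$-point metric so as to minimize the total connection cost. Krishnaswamy, Kumar, Nagarajan, Sabharwal and Saha [SODA 2011] gave a constant-factor approximation that needs only oracle access to the matroid. How small can this constant be? We show that beating $1+2/e$ is essentially as expensive as exhaustive search. For every fixed $\epsilon>0$, infinitely many ranks $k$, and all $n$ above a constant multiple of $k$, a $(1+2/e-\epsilon)$-approximation needs $(n/k)^{\Omega(k)}$ rank queries. The bound uses no complexity assumption, and holds on a metric that is known in advance.

We also consider the knapsack median problem, for which the same authors showed that knapsack-cover inequalities leave an integrality gap of $\Omega(n)$. We add to the natural LP *every* inequality valid for the integer knapsack polytope, and determine the resulting worst-case gap: it is $n^{n/4+o(n)}$. The gap of this LP remains exponential after $\Omega(n)$ levels of the Lasserre hierarchy.

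## 1 Introduction

The MatroidMedian problem was introduced by Krishnaswamy et al. [16] as a common generalization of $k$-median and its variants with several types of centers. They obtained a 16-approximation by LP rounding. They also studied KnapsackMedian, where the open centers must fit in a budget. There their rounding exceeds the budget, and they showed that knapsack-cover inequalities do not repair the LP.

In this paper we ask how far each of these results can be pushed. The known hardness of MatroidMedian is inherited from $k$-median, so it is conditional and makes no use of the matroid. It does not exclude an algorithm that, given enough computation, learns all it needs about the matroid from a few queries. For KnapsackMedian, the example in [16] defeats one family of inequalities. The matroid LP uses the exact convex hull of the feasible sets of centers, so it is natural to ask whether the exact hull would suffice for a knapsack too.

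### 1.1 Our Results and Techniques

Our first result (Theorem 3.1) is that a $(1+2/e-\epsilon)$-approximation for MatroidMedian needs $(n/k)^{ck}$ rank queries. Here $c=c(\epsilon)>0$, the rank $k$ ranges over an infinite set, and $n\ge k/c$ is arbitrary. The algorithm may be randomized and may use unlimited computation.

Exhaustive search makes at most $(en/k)^k$ queries, so the exponent is optimal up to the constant $c$. For $k=\Theta(n)$ the bound is $2^{\Omega(n)}$. For small $k$ the ratio is optimal as well, since $1+2/e+\epsilon$ is achievable in time $f(k,\epsilon)\cdot\mathrm{poly}(n)$ [12].

The construction has two stages.

- The first stage builds a metric with $(n/k)^{\Omega(k)}$ ideal solutions. Every solution that beats $1+2/e$ noticeably overlaps one of a family of nearly disjoint sets. The difficulty is that only $O(n)$ clients are available to enforce this structure. We place an expander code directly on a bounded-degree direct product tester, which avoids the polylogarithmic overhead of the PCP in [4]. The tester gives only approximate agreement, whereas a matroid needs exact overlap. We bridge this with a covering gadget whose participants have nested views.

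- The second stage builds a matroid that gives low rank to all of these sets except a hidden one. Each query rules out only a constant number of candidates.

We then turn to KnapsackMedian, with the knapsack constraint in the LP replaced by its integer hull. The worst-case gap of this LP is $n^{n/4+o(n)}$ (Theorem 4.1). For large $n$, the gap is still at least $2^{n/15}$ after $\lfloor n/250\rfloor$ Lasserre levels (Theorem 4.2). Both examples put two identical vertices at each of many equidistant locations. The LP can then offset an empty location in one feasible set by a doubly opened location in another.

Our hard matroids are not partition matroids, and we do not settle whether $1+2/e$ is attainable in polynomial time. The knapsack bounds do not apply to relaxations that guess the optimal cost and prune the assignment variables, as in [18].

### 1.2 Related Work

The ratio for MatroidMedian was improved to 8 by Swamy [24] and to 7.081 by Krishnaswamy, Li and Sandeep [17]. Beating $1+2/e$ is NP-hard already for $k$-median [11, 13], and a recent preprint claims a matching algorithm for that case [22]. Under ETH, beating it takes time $2^{n/\mathrm{polylog}\,n}$ [4]. Under Gap-ETH, it cannot be done in time $f(k)n^{o(k)}$ [7, 20]. For general matroids, our result gives unconditional versions of both bounds, and removes the polylogarithmic loss from the first.

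The classical oracle bound for submodular maximization [21] hides the objective, whereas our objective is explicit. Hidden matroids have been used to rule out exact algorithms [14] and fully polynomial approximation schemes [10]. The closest work in technique is [25, Section 11], which hides a secret in a Balcan–Harvey matroid [5] to prove oracle hardness for the intersection of many matroids. Our second stage also uses the matroids of [5]. Our first stage builds on Feige's partition systems [11], expander codes [23], and the direct product testers of [3, 9].

Kumar [18] gave the first constant-factor approximation for KnapsackMedian. For knapsack problems themselves, knapsack-cover inequalities give gap 2 in the covering version [6], and the Lasserre hierarchy converges quickly in the packing version [15]. The idea of fooling Lasserre with a distribution concentrated on barely infeasible points is due to Kurpisz, Leppänen and Mastrolilli [19]. Their example is cut off by a single inequality of the knapsack hull, while ours must survive all of them.

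## 2 Preliminaries

We use the formulation of [16]. The input is a metric $(V,d)$ on $n$ vertices, in which distinct vertices may be at distance zero. The cost of $S\subseteq V$ is $\sum_{u\in V}d(u,S)$. In MatroidMedian, $S$ must be independent in a matroid on $V$. The matroid is given by a rank oracle, which can also answer independence queries. In KnapsackMedian, the vertices have weights $f_v\ge0$, and we require $\sum_{v\in S}f_v\le F$.

### 2.1 Direct Product Testers

A *complex* is a family $\mathcal D$ of $r$-element sets, called *top faces*. Their elements are *nodes*, and their $t$-element subsets are *$t$-faces*. Pick $D\in\mathcal D$ uniformly, and list its nodes in random order $u_1,\dots,u_r$. A *random $t$-face* is $\{u_1,\dots,u_t\}$, and $\mu$ denotes the law of $u_1$.

The distance between two functions on the nodes is the $\mu$-measure of the set where they differ. On a single face, it is the fraction of nodes where they differ.

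Let $t=s^2$. A *table* gives a function $\phi_A:A\to\Sigma$ for each $t$-face $A$. The *test* picks a uniform $D\in\mathcal D$, a uniform $s$-subset $z_0\subseteq D$, and two independent uniform $t$-sets $A,A'$ with $z_0\subseteq A,A'\subseteq D$. It accepts if $\phi_A$ and $\phi_{A'}$ agree on $z_0$.

We use the following theorem of [3, 9], in the form for general alphabets given in [4, Theorem 1.8 and Appendix A]. Property (a) comes from the construction of these complexes as quotients of buildings over a sufficiently large prime.

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. For every sufficiently small $\delta>0$, every sufficiently large square $t$, and every sufficiently large $r$, there are a constant $\Delta$ and an infinite family of complexes in which each node lies in at most $\Delta$ top faces, and:*

*(a) The complex is a one-sided local spectral expander, with second eigenvalue at most $1/r$ in every link, including that of the empty face.*

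*(b) If a table over any finite alphabet passes the test with probability at least $\delta$, then for some function $g$ on the nodes, $\Pr_A[\mathrm{dist}(\phi_A,g|_A)\le\delta]\ge\delta^C$.*

### 2.2 Consequences of Expansion

**Lemma 2.1.** *Let $W$ be a set of nodes in such a complex, and let $L,t\le r/2$.*

*(a) $\Pr[u_1,u_2\in W]\le\mu(W)^2+\mu(W)/r$.*

*(b) $\Pr[u_1,\dots,u_L\in W]\le\mu(W)^L+L^2/r$.*

*(c) For any set of nodes, or of pairs of nodes, its density in a random $t$-face differs from its expectation by more than $\delta$ with probability at most $5/(t\delta^2)$.*

*Proof.* Part (a) is the expander mixing lemma. For the rest we use the swap-walk bound of [1, 8]; see [9, Corollary 2.4 and Theorem 2.5]. It implies that, for $i+j\le r/2$, any $[0,1]$-valued functions of the sets $\{u_1,\dots,u_i\}$ and $\{u_{i+1},\dots,u_{i+j}\}$ have covariance at most $ij/r$.

Part (b) follows by induction on $L$. For (c), two random pairs inside a $t$-face intersect with probability at most $4/t$, and indicators have covariance at most $1/4$. So the density of a set of pairs has variance at most $1/t+4/r\le5/t$. The same bound holds for nodes. Apply Chebyshev's inequality. ∎

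## 3 The Lower Bound for MatroidMedian

Fix $0<\epsilon<1/10$. We choose constants depending only on $\epsilon$, in the following order.

1. Take $K$ with $(1-1/K)^K\ge1/e-\epsilon$. Put $R=\lceil K/\epsilon\rceil$ and $\eta=\epsilon/(2K^2R)$.

2. For $\delta>0$, put $\beta=\delta^C$ and $\sigma=\beta\eta/8$, and let $L$ be the least integer with $(7/8)^L\le\sigma^2/12$. Since $L=O(\log(1/\delta))$ as $\delta\to0$, we can fix $\delta$ so small that
$$\delta\le(\eta^2/3R)^4\qquad\text{and}\qquad98\delta L\le\eta/2.$$

3. Take $t=s^2$ so large that $\theta:=(KL)^2/(t-s)\le\eta^4/(4R)$ and $5/(t\delta^2)\le\beta/4$.

4. Take $r\ge\max\{8(t+1)/\beta,\ 12L^2/\sigma^2\}$.

We also make these choices so that Theorem 2.1 applies, and let $\mathcal D$ be one of its complexes. Let $Q\ge r\Delta$ be a power of two, to be fixed at the end.

### 3.1 Stage I: Building the Covering Instance

**Step (i): A Code on the Complex.** Form a multigraph on the nodes, with one edge for each top face $D$ and each pair of nodes in $D$. A uniformly random directed edge has endpoints distributed as $(u_1,u_2)$.

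Node $u$ has degree $\Delta_u\le r\Delta$. Let $C_u$ be a Reed–Solomon code over $\mathbb F_Q$, indexed by the edges at $u$, with $\lfloor\Delta_u/4\rfloor$ parity checks. Distinct words of $C_u$ differ on more than a quarter of these edges.

An *assignment* $g$ gives each node $u$ a word $g(u)\in C_u$. It *violates* the pair $\{u,v\}$ if $g(u)$ and $g(v)$ differ on some edge joining $u$ and $v$. Call $g$ a *codeword* if it violates no pair, and a *near-codeword* if it violates $\{u_1,u_2\}$ with probability at most $3\delta$.

There are $\binom r2|\mathcal D|$ edges and at most half as many parity checks. Hence there are at least $Q^{|\mathcal D|}$ codewords.

**Claim 3.1.** *Two near-codewords are at distance at most $96\delta$ or more than $1/8$. Distinct codewords are at distance more than $1/8$.*

*Proof.* Let $g,g'$ differ on a set $W$ of measure $w$, and let $\kappa$ be the sum of their violation probabilities. Pick a random directed edge $(u,v)$. With probability at least $w/4$, the words $g(u)$ and $g'(u)$ differ on this edge. In that case either both $u,v\in W$, or one of $g,g'$ violates $\{u,v\}$.

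By Lemma 2.1(a), $w/4\le w^2+w/r+\kappa$. Since $r\ge16$, the assumption $w\le1/8$ implies $w\le16\kappa$. ∎

Extend the set of codewords to a maximal family $\mathcal G$ of near-codewords with pairwise distances above $1/8$. By Claim 3.1, every near-codeword is within $96\delta$ of a member of $\mathcal G$.

**Step (ii): Facilities and Clients.** A *slot* is a triple $v=(D,A,z)$, where $D\in\mathcal D$ and $A,z$ are disjoint subsets of $D$ of sizes $t$ and $L$. Let $k$ be the number of slots, so $r\le k\le3^r|\mathcal D|$.

A *facility* is a pair $(v,\phi)$, where $\phi$ is an assignment on $A\cup z$ that violates no pair inside $A$. Its *tag* is $(v,\phi|_z)$. The matroid will see only the tags. There are at most $kQ^{r^2\Delta}$ facilities.

For $g\in\mathcal G$, let $T_g$ be the set of the $k$ tags $(v,g|_z)$. By Lemma 2.1(b), distinct $g,g'\in\mathcal G$ satisfy
$$|T_g\cap T_{g'}|\le\big((7/8)^L+L^2/r\big)k\le\sigma^2k/6.\tag{3.1}$$

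A *random client* is generated as follows.

1. In a uniform top face, pick uniformly random disjoint sets $z_0,z_1,\dots,z_K$, with $|z_0|=s$ and $|z_j|=L$ for $j\ge1$. The $j$th *view* is $B_j=(z_0,\dots,z_j)$. We write $\phi|_{B_j}$ for the restriction of $\phi$ to the nodes of this view.

2. Independently for $j=1,\dots,K$, pick $v_j$ uniformly among the slots $(D,A,z)$ with $z=z_j$ and $A\supseteq z_0\cup\dots\cup z_{j-1}$.

3. For every $j=1,\dots,K$ and every assignment $a$ on $B_j$, pick an independent bit $h_j(a)$ that equals 1 with probability $1/(K-j+1)$.

The client is *covered* by the facilities $(v_j,\phi)$ for which
$$h_i(\phi|_{B_i})=0\ \text{ for all }1\le i<j,\qquad h_j(\phi|_{B_j})=1.\tag{3.2}$$
Given the views and slots, each event (3.2) has probability exactly $1/K$.

**Observation 3.1.** *The slot $v_j$ is uniform. Given $v_j=(D,A,z)$, the view $B_{j-1}$ is a uniformly random view inside $A$.*

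Indeed, the probability of a view $B_j$ and its number of compatible slots are both proportional to the number of top faces containing it. So $(v_j,B_j)$ is uniform over all compatible pairs.

**Observation 3.2.** *For a codeword $g$, the $k$ facilities $S_g=\{(v,g|_{A\cup z}):v=(D,A,z)\}$ cover every client.*

To see this, take the first $j$ with $h_j(g|_{B_j})=1$. It exists because $h_K\equiv1$.

**Step (iii): Decoding a Good Solution.** The main property of the instance is the following.

**Lemma 3.1.** *Let $S$ be a set of at most $k$ facilities that leaves a random client uncovered with probability less than $1/e-3\epsilon$. Then for some $g^*\in\mathcal G$, at least $2\sigma k$ members of $T_{g^*}$ are tags of facilities in $S$.*

Fix such an $S$. Call a slot *light* if $S$ has at most $R$ facilities there. A *conflict* between indices $j<j'$ is a pair $(v_j,\phi),(v_{j'},\phi')\in S$ with $\phi|_{B_j}=\phi'|_{B_j}$.

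**Claim 3.2.** *For some $j<j'$, with probability at least $\epsilon/K^2$ both $v_j$ and $v_{j'}$ are light and there is a conflict between $j$ and $j'$.*

*Proof.* Fix the views and slots, and let $N$ count the pairs $(j,\phi)$ with $(v_j,\phi)\in S$. If there is no conflict, then no bit is required to be 1 by one of the $N$ events (3.2) and 0 by another. After complementing some bits, all these events are increasing. By Harris's inequality, none of them occurs with probability at least $(1-1/K)^N$.

By Observation 3.1, $\mathbb EN\le K$. Jensen's inequality now gives
$$\Pr[\text{uncovered}]\ge(1-1/K)^K-\Pr[\text{conflict}].$$
So a conflict has probability more than $2\epsilon$. Some $v_j$ fails to be light with probability at most $K/R\le\epsilon$. Averaging over the pairs $j<j'$ proves the claim. ∎

Fix these $j$ and $j'$. For a view $B=B_j$ and an assignment $a$ on it, define
$$p(B,a)=\Pr\big[\,v_j\text{ is light, and some }(v_j,\phi)\in S\text{ has }\phi|_B=a\ \big|\ B\,\big].$$
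Then $\sum_ap(B,a)\le R$.

Let $A$ be a $t$-face and $\phi$ an assignment on $A$ with no violated pair. The *score* of $\phi$ is $\mathbb E_B\,p(B,\phi|_B)$, over a uniformly random view $B$ inside $A$. Call $A$ *good* if its best score is at least $\eta$.

Given all the views, $v_j$ is independent of $v_{j'}$, and its law depends only on $B_j$. Applying Observation 3.1 to $j'$, the probability in Claim 3.2 is therefore at most $R$ times the expected best score of a random $t$-face. That expectation is thus at least $2\eta$. Since scores are at most 1, we get $\Pr[A\text{ is good}]\ge\eta$.

Now define a table. If $A$ is good, let $\phi_A$ be an assignment of best score. Otherwise, let $\phi_A$ be constantly equal to a new symbol $\bot_A$.

**Claim 3.3.** *This table passes the test with probability at least $\delta$.*

*Proof.* Fix $D$ and $z_0$. Let $A$ be a uniform $t$-set with $z_0\subseteq A\subseteq D$, and let $Z=(z_1,\dots,z_j)$ be uniform inside $A\setminus z_0$. For an assignment $a$ on $z_0$, put
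$$I_a(A)=\mathbf 1[A\text{ is good and }\phi_A|_{z_0}=a],\qquad w_a(Z)=\min\Big\{1,\sum_{a'\text{ extending }a}p((z_0,Z),a')\Big\}.$$
Let $\pi_a=\mathbb EI_a$, $\ \omega_a=\mathbb Ew_a$ and $\pi=\max_a\pi_a$. Then $\sum_a\pi_a\le1$ and $\sum_a\omega_a\le R$.

Set $X=\sum_a\mathbb E[I_a(A)w_a(Z)]$. Good faces have measure at least $\eta$ and score at least $\eta$, so the average of $X$ over $(D,z_0)$ is at least $\eta^2$.

Let $Z,Z'$ be independent given $A$. Given $A$ and $Z$, they share a node with probability at most $\theta$. Conditioned on sharing no node, they form a uniform disjoint pair in $D\setminus z_0$. The law of such a pair is at most twice that of an independent pair in $D\setminus z_0$. Hence
$$\mathbb E_A\big[\mathbb E[w_a(Z)\mid A]^2\big]=\mathbb E[w_a(Z)w_a(Z')]\le\theta\omega_a+2\omega_a^2.$$
By Cauchy–Schwarz,
$$X\le\sum_a\sqrt{\pi_a}\,\big(\sqrt{\theta\omega_a}+\sqrt2\,\omega_a\big)\le\sqrt{\theta R}+R\sqrt{2\pi}.$$
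Since $\sqrt{\theta R}\le\eta^2/2$, averaging over $(D,z_0)$ gives $\mathbb E\sqrt\pi\ge\eta^2/(3R)$. The test accepts with probability at least $\mathbb E\pi^2\ge(\mathbb E\sqrt\pi)^4\ge\delta$. ∎

*Proof of Lemma 3.1.* Theorem 2.1(b) gives a function $g$ such that $\phi_A$ is within $\delta$ of $g|_A$ for a $\beta$ measure of faces $A$. Call these faces *close*.

We first discard the close faces that are not good. The sets $W_A=\{u\in A:g(u)=\bot_A\}$ are disjoint. Each has measure at most $t/r$, because every node has measure at most $1/r$. If $A$ is close and not good, then at least half of its pairs lie inside $W_A$. By Lemma 2.1(a), such faces have total measure at most
$$2\sum_A\big(\mu(W_A)^2+\mu(W_A)/r\big)\le2(t+1)/r\le\beta/4.$$
So the good close faces have measure at least $3\beta/4$. Wherever $g(u)\notin C_u$, replace it by an arbitrary word of $C_u$. These faces remain close.

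Inside a good close face, $g$ violates at most a $2\delta$ fraction of the pairs. By Lemma 2.1(c) and the choice of $t$, it follows that $g$ is a near-codeword. Take $g^*\in\mathcal G$ within $96\delta$ of $g$. Applying Lemma 2.1(c) again, a measure of at least $\beta/2$ of faces $A$ are good and satisfy $\mathrm{dist}(\phi_A,g^*|_A)\le98\delta$.

Now pick a random $t$-face $A$, a random view $B_j$ inside it, and then $v_j$ given $B_j$. The slot $v_j$ is uniform. Suppose $A$ is one of the faces just described.

- With probability at least $\eta$, some $(v_j,\phi)\in S$ agrees with $\phi_A$ on $B_j$, and in particular on $z_j$.
- With probability at most $98\delta L\le\eta/2$, the assignments $\phi_A$ and $g^*$ differ somewhere on $z_j$.

Hence at least a $\beta\eta/4=2\sigma$ fraction of the slots hold a facility of $S$ whose tag is in $T_{g^*}$. ∎

### 3.2 Stage II: Hiding a Codeword in the Matroid

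Put $b=\lceil\sigma k\rceil$ and $\tau=\lceil2/\sigma\rceil$. Then $b<2\sigma k$ and $b\tau\ge2k$. By (3.1), distinct sets $T_g$ share at most $b/(2\tau)$ tags.

For $J\subseteq\mathcal G$ with $|J|\le2\tau$, define
$$T(J)=\bigcup_{g\in J}T_g,\qquad\mathrm{cap}(J)=|T(J)|-(k-b)|J|.$$
Inclusion–exclusion gives
$$\mathrm{cap}(J)\ge b|J|-\binom{|J|}2\frac b{2\tau}\ge\frac{b|J|}2.\tag{3.3}$$

For $\mathcal K\subseteq\mathcal G$, declare a set $I$ of tags independent in $\mathcal M_{\mathcal K}$ if $|I|\le k$ and
$$|I\cap T(J)|\le\mathrm{cap}(J)\quad\text{for all }J\subseteq\mathcal K\text{ with }|J|\le2\tau.$$
This is a special case of the construction in [5]. We include the proof that it is a matroid, since part (c) below depends on it.

**Lemma 3.2.** *Each $\mathcal M_{\mathcal K}$ is a matroid. Moreover:*

*(a) In $\mathcal M_{\mathcal G}$, every $T_g$ has rank at most $b$.*

*(b) In $\mathcal M_{\mathcal G-g}$, the set $T_g$ is independent.*

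*(c) For any set $Y$ of tags, at most $\tau$ choices of $g$ make the ranks of $Y$ in $\mathcal M_{\mathcal G-g}$ and $\mathcal M_{\mathcal G}$ differ.*

*Proof.* The independent sets are closed under subsets, and include $\emptyset$ by (3.3). Let $I$ be independent with $|I|<k$. The slack of the constraint for $J$ is $|T(J)\setminus I|-(k-b)|J|$, which is submodular in $J$. By (3.3), every tight $J$ has $|J|<\tau$. So the union of two tight sets is again a constraint, and it is tight by submodularity.

Thus there is a largest tight set $J(I)$, possibly empty, and $|J(I)|<\tau$. A tag outside $I$ can be added to $I$ exactly when it lies outside $T(J(I))$. A larger independent set has no more tags in $T(J(I))$ than $I$ does, so it contains such a tag. This proves the exchange axiom.

Part (a) holds because $\mathrm{cap}(\{g\})=b$. For (b), if $g\notin J$ then $|T_g\cap T(J)|\le|J|b/(2\tau)\le\mathrm{cap}(J)$.

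For (c), let $I$ be a maximal independent subset of $Y$ in $\mathcal M_{\mathcal G}$. It is independent in every $\mathcal M_{\mathcal G-g}$. If $|I|=k$, all the ranks are $k$. Otherwise $Y\subseteq I\cup T(J(I))$, and $I$ stays maximal whenever $g\notin J(I)$. ∎

**The metric.** Let $n/k$ exceed a sufficiently large constant. Take $Q$ to be the largest power of two with $kQ^{r^2\Delta}\le\epsilon^2n$. Then
$$Q\ge(n/k)^{1/(2r^2\Delta)}\ge r\Delta.$$
The vertex set $V$ consists of the facilities, of which there are at most $\epsilon^2n$, and enough independent random clients to make $|V|=n$.

Consider a fixed set of facilities. By Hoeffding's inequality, the fraction of clients it leaves uncovered falls more than $\epsilon$ below its expectation with probability at most $e^{-\epsilon^2n}$. There are at most $2^{\epsilon^2n}$ such sets, so we can fix the clients so that this happens for none of them.

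A client and a facility are at distance 1 if the facility covers the client, and at distance 3 otherwise. All other pairs of distinct vertices are at distance 2. This is a metric.

Extend each $\mathcal M_{\mathcal K}$ to $V$ by making the clients loops, and making facilities with the same tag parallel. The rank of a set of vertices is then the rank of its set of tags.

**The cost gap.** Let $g$ be a codeword. By Lemma 3.2(b), $\mathcal M_{\mathcal G-g}$ has rank $k$ and $S_g$ is independent in it. By Observation 3.2, $S_g$ costs at most $(1+\epsilon^2)n$.

On the other hand, an independent set of $\mathcal M_{\mathcal G}$ has fewer than $2\sigma k$ tags in every $T_{g^*}$. By Lemma 3.1, it leaves at least a $1/e-4\epsilon$ fraction of the clients uncovered. Its cost is therefore at least
$$(1-\epsilon^2)(1+2/e-8\epsilon)\,n>(1+2/e-9\epsilon)(1+\epsilon^2)\,n.$$

**Counting queries.** Consider an algorithm that makes at most $q$ queries, and fix its random bits. Run it on $\mathcal M_{\mathcal G}$, and treat its output as one more query. By Lemma 3.2(c), for all but $\tau(q+1)$ codewords $g$, these sets have the same ranks in $\mathcal M_{\mathcal G-g}$.

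For any such $g$, the run on $\mathcal M_{\mathcal G-g}$ is identical. Its output is either infeasible or independent in $\mathcal M_{\mathcal G}$, so it is not a $(1+2/e-9\epsilon)$-approximation. Averaging over the random bits and a uniform codeword, the success probability is at most $\tau(q+1)/Q^{|\mathcal D|}$. Finally,
$$Q^{|\mathcal D|}\ge(n/k)^{k/(2r^2\Delta3^r)}.$$
Letting $\mathcal D$ range over the large complexes of the family, and rescaling $\epsilon$, proves the following.

**Theorem 3.1.** *For every $\epsilon>0$ there are $c>0$ and infinitely many $k$ such that, for every $n\ge k/c$, some $n$-point metric has the following property. Suppose a randomized algorithm finds a $(1+2/e-\epsilon)$-approximate MatroidMedian solution on this metric with probability at least $1/2$, for every matroid of rank $k$. Then it makes at least $(n/k)^{ck}$ rank queries in the worst case.*

The same bound holds for MatroidMedian with penalties, by setting every penalty to 3.

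## 4 The KnapsackMedian Problem

Notation in this section is independent of Section 3. Let $P$ be the convex hull of the indicator vectors of the sets that fit in the budget. We study the relaxation
$$\min\sum_{u,v}d(u,v)x_{uv}\quad\text{s.t.}\quad\sum_vx_{uv}=1\ \ \forall u,\qquad0\le x_{uv}\le y_v\ \ \forall u,v,\qquad y\in P.\tag{LP$_H$}$$
It implies all knapsack-cover inequalities. The LP of [16] also discards vertices heavier than the heaviest center of an optimal solution. In our examples some optimal solution opens a heaviest vertex, so this step removes nothing.

### 4.1 The Integrality Gap with the Exact Knapsack Polytope

Let $\chi(m)$ be the largest absolute value of an entry in the inverse of an invertible $m\times m$ matrix with 0/1 entries. Alon and Vu [2] proved that $\chi(m)=m^{m/2+o(m)}$.

**Lemma 4.1.** *For $m\ge2$, some instance on $2m$ vertices has integrality gap at least $\chi(m)$.*

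*Proof.* Let $M$ attain $\chi(m)$, and let $\rho$ be the row of $M^{-1}$ containing the largest entry. Then $\rho M$ is a standard basis vector. Negate the rows of $M$ that correspond to negative entries of $\rho$. The probability vector $\lambda=|\rho|/\|\rho\|_1$ now satisfies $\|\lambda M\|_1\le1/\chi(m)$.

Since $M$ is invertible, the open cone $\{w:Mw<0\}$ is nonempty. It therefore contains an integer vector $w$ with no zero entry. Negate the negative entries of $w$ and the corresponding columns of $M$. Now $w\ge1$, every row $a$ of $M$ lies in $\{0,\pm1\}^m$ and has $a\cdot w\le-1$, and $\|\lambda M\|_1$ is unchanged.

Take $m$ locations at mutual distance 1, with two vertices of weight $w_i$ at location $i$. Let $F=\sum_iw_i-1$. Some location must stay empty, and any single location will do, so the optimum is 2.

For each row $a$, opening $1+a_i$ vertices at each location $i$ is feasible. Let $y\in P$ be the $\lambda$-average of these solutions. The masses of the locations fall short of 1 by at most $1/\chi(m)$ in total. Hence the LP value is at most $2/\chi(m)$. ∎

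For odd $n$, add a third vertex of weight $w_i$ at a location $i$ whose mass is at least 1. The optimum is still at least 2, and the LP cost does not increase.

**Lemma 4.2.** *Every feasible $n$-vertex instance has optimum at most $3n^3\Gamma$ times the value of LP$_H$, where $\Gamma=2^nn^{n/4}$.*

*Proof.* Assume that the optimum $\mathrm{Opt}$ is positive. Join two vertices if their distance is less than $\mathrm{Opt}/n^2$, and let $C_1,C_2,\dots$ be the connected components. Each has diameter less than $\mathrm{Opt}/n$, so no feasible set meets all of them. Writing $w_i$ for the least weight in $C_i$, this means that $\sum_iw_i>F$.

For an LP solution $(x,y)$, let $\xi=\sum_i\max\{0,1-y(C_i)\}$. The LP cost is at least $\xi\cdot\mathrm{Opt}/n^2$, so it suffices to show that $\xi\ge1/(3n\Gamma)$.

Write $y$ as the mean of a random feasible set $S$. Let $\mathcal S$ be the family of feasible sets that contain all singleton components. Then $\Pr[S\notin\mathcal S]\le\xi$, so we may assume $\mathcal S\ne\emptyset$. Let $C_1,\dots,C_m$ be the other components, where $1\le m\le n/2$, and put $a(S)=(|S\cap C_i|-1)_{i\le m}$.

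Every $S\in\mathcal S$ satisfies $\sum_{i\le m}w_ia_i(S)\le F-\sum_iw_i<0$. Hence the polyhedron
$$\{u\in\mathbb R^m:\ u\ge0,\ \ u\cdot a(S)\le-1\ \ \forall S\in\mathcal S\}$$
is nonempty, and it has a vertex $u$. The coefficients of $u_i$ in these constraints are integers of absolute value at most $|C_i|$. By Cramer's rule and Hadamard's inequality, every entry of $u$ is at most $m^{m/2}\prod_{i\le m}|C_i|\le\Gamma$. Therefore
$$-\Gamma\xi\le\mathbb E[u\cdot a(S)]\le-1+(1+n\Gamma)\,\xi,$$
which gives $\xi\ge1/(3n\Gamma)$. ∎

**Theorem 4.1.** *The worst-case integrality gap of LP$_H$ on $n$-vertex instances is $n^{n/4+o(n)}$.*

### 4.2 The Gap Survives the Lasserre Hierarchy

A level-$t$ Lasserre solution for LP$_H$ is a linear functional $\widetilde{\mathbb E}$ on polynomials in the 0/1 variables $(x,y)$, with $\widetilde{\mathbb E}1=1$, that respects the equality constraints. It must satisfy $\widetilde{\mathbb E}[p^2]\ge0$ and $\widetilde{\mathbb E}[p^2\ell]\ge0$ for every $p$ of degree at most $t$ and every inequality $\ell\ge0$ of the LP.

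We use the expectation under an actual distribution on 0/1 points that satisfy all constraints except possibly $y\in P$. It then suffices to show that
$$\mathbb E[p^2y]\big/\mathbb E[p^2]\in P\quad\text{whenever }\deg p\le t\text{ and }\mathbb E[p^2]>0.\tag{4.1}$$

**The instance.** Take locations $0,1,\dots,m$ at mutual distance 1, with $m$ large. Location 0 holds one or two vertices of weight zero, according to the parity of $n$. Each location $i\ge1$ holds two vertices of weight $w_i=2^{m+1}+2^i$. Let $F=\sum_iw_i-1$, so the optimum is 2.

We use two properties of these weights. All subset sums of $w_1,\dots,w_m$ are distinct, and any two of these weights together exceed any single one.

**The distribution.** Let $t\le m/100$, and put
$$N=\sum_{i\le t}\binom mi\le2^{0.081m},\qquad h=\lceil m/4\rceil,\qquad\theta=\frac1{2^h-1},\qquad\xi=2Nh\theta.$$
Choose $s\in\{\pm1\}^m$ uniformly. Independently, let $z=0$ with probability $1-\xi$, and otherwise let $z$ be uniform among the vectors in $\{0,1\}^m$ with at least two ones.

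Open a fixed vertex at location 0. If $z_i=0$, open the vertex at location $i$ selected by $s_i$, and connect both vertices there to it. If $z_i=1$, connect both to location 0. Each LP variable depends on at most one pair $(s_i,z_i)$. The expected cost is at most $2m\xi$, and the budget is violated only when $z=0$.

**Lemma 4.3.** *This distribution satisfies (4.1).*

*Proof.* Reweight the distribution by $p^2$, without normalizing. Let $\alpha$ be the resulting mass of $z=0$, and $\beta$ the remaining mass. If $\alpha=0$, all the mass is on feasible sets, so assume $\alpha>0$.

*The feasible part is not too small.* For fixed $s$, the function $p$ has degree at most $t$ in $z$. By Cauchy–Schwarz on its Fourier expansion, every value of $p^2$ is at most $N$ times its average over the cube. So the $m+1$ points with at most one 1 contribute at most a fraction $(m+1)N2^{-m}\le1/2$ of that average. The average of $p^2$ over the other points is thus at least $p(s,0)^2/(2N)$. It follows that
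$$\beta\ge\xi\alpha/(2N)=\alpha h\theta.\tag{4.2}$$

*Most locations stay balanced.* The function $p_0(s)=p(s,0)$ has degree at most $t$. Normalize it so that $\mathbb E_sp_0^2=1$, and write $p_0=q_i+s_ir_i$ with $q_i,r_i$ independent of $s_i$. Then $|\mathbb E[p_0^2s_i]|\le2\|r_i\|_2$, and $\sum_i\|r_i\|_2^2\le t$ by Parseval's identity.

So all but $36t$ locations have $|\mathbb E[p_0^2s_i]|\le1/3$. At each of these, both vertices are open with mass at least $\alpha/3$. Choose disjoint sets $B_1,B_2$ of $h$ such locations each.

*Rearranging the mass.* Record only the number of open vertices at each location $i\ge1$. The infeasible mass $\alpha$ sits on the all-ones vector $\mathbf 1$.

For each $B\in\{B_1,B_2\}$, list the subsets of $B$ by increasing weight as $\emptyset=U_0,U_1,\dots,U_{2^h-1}=B$. Move mass $\alpha/2$ from $\mathbf 1$ and spread it evenly over the vectors
$$\mathbf 1+\mathbf 1_{U_{j-1}}-\mathbf 1_{U_j},\qquad j=1,\dots,2^h-1.$$
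These vectors are feasible, because the subset sums are distinct integers. Their sum telescopes, so the mass-weighted count drops by exactly $\alpha\theta/2$ at each location of $B_1\cup B_2$.

To restore this loss, take mass $\alpha h\theta$ from the part with $z\ne0$, which (4.2) allows. On this mass, open one more vertex at a uniformly random location of $B_1\cup B_2$. The result is feasible, since at least two locations were empty. All the mass is now on feasible count vectors, and every mass-weighted count has its original value.

*Choosing the vertices.* At a location of $B_1\cup B_2$, the first move creates count 2 with mass at most $\alpha(1-\theta)/4$, and the second with mass at most $\alpha\theta/2$. The total is at most $\alpha/3$. No other location ever has count 2.

So at every location, the mass of count 2 is at most the original mass of either vertex. We can therefore split the mass of count 1 between the two vertices so that each regains exactly its original mass. This expresses $\mathbb E[p^2y]/\mathbb E[p^2]$ as a convex combination of feasible sets. ∎

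The integrality gap is at least $1/(m\xi)$, which exceeds $2^{0.15m}$ for large $m$. Taking $m=\lfloor(n-1)/2\rfloor$ gives our last result.

**Theorem 4.2.** *For all sufficiently large $n$, some $n$-vertex KnapsackMedian instance has integrality gap at least $2^{n/15}$ at level $\lfloor n/250\rfloor$ of the Lasserre hierarchy applied to LP$_H$.*
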